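\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\hp}{\hat{\mathbf{p}}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cint}[1]{\frac{1}{2\pi i}\int_{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Classification of the Additive Entropies with Asymptotically Normal Plug-in Estimators on Countable Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shannon's entropy is additive over independent random elements, but on a countable alphabet it may be infinite, and normal laws for its estimators require tail conditions. Generalized Shannon's entropy is also additive, and its plug-in estimator is asymptotically normal under every distribution. This paper determines all functionals with these two properties, when the normal law is required to hold locally uniformly in the distribution. No monotonicity, continuity, or functional form is assumed. Each such functional is a contour integral of R\'enyi entropies of complex order against a unique function that is holomorphic off the half-line $[3/2,\infty)$. Conversely, such an integral has both properties exactly when it satisfies one growth condition on two-letter distributions. The representation remains necessary if the plug-in estimator is replaced by any estimator that converges jointly with the sample proportions. The results give confidence intervals for the whole class, and show that each member is determined by its values on two-letter distributions.
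\end{abstract}

\section{Introduction}

The entropy of \cite{shannon1948} is the standard measure of dispersion for categorical data, in large part because it adds over independent random elements. On a countably infinite alphabet it can be infinite, and the normal law for its plug-in estimator needs tail conditions \citep{zhangzhang2012} that a sample cannot verify. \cite{zhang2020} introduced generalized Shannon's entropy (GSE), which is additive and always finite, and \cite{zhangshi2022} gave a normal law for its plug-in estimator with no condition on the distribution. Their aim was a replacement for Shannon's entropy that is safe to use when nothing is known about the distribution. This raises the question of what all such replacements are.

Two lines of work are related to this question. The first starts from a functional of the form $\sum_k f(p_k)$ and studies its estimation. \cite{grabchak2018} proved a normal law for all distributions when $f'$ is H\"older continuous with exponent above $1/2$, and \cite{yumiao2026} added Berry--Esseen bounds. The order $3/2$ is known to be the threshold for estimating $\sum_k p_k^{\alpha}$ at the parametric rate on unbounded alphabets \citep{jiao2015,fukuchi2018}. The second line derives the form of an entropy from axioms. Most of its results assume a trace form, an averaging rule, or a chain rule \citep{renyi1961,aczel1975,enciso2017,bom2026}. The result closest to ours assumes monotonicity instead: an additive entropy that does not decrease under doubly stochastic maps is a positive mixture of R\'enyi entropies (\citealp{mu2021}; \citealp{gour2021}; see \citealp[Proposition II.4]{rubboli2026}). In a similar spirit, \cite{mattner1999} characterized cumulants by additivity and continuity. These theorems do not answer our question. GSE itself is neither monotone nor of trace form.

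This paper shows that asymptotic normality can take the place of these structural axioms, and it finds the resulting class exactly. The proof has three main steps. First, additivity and the normal law force the entropy to be continuously differentiable on finite alphabets. Second, products with geometric distributions join all of its derivatives into one linear functional. Because power sums $\sum_k p_k^z$ can vanish at any non-real $z$, this functional has a Cauchy transform that is holomorphic off the real axis. Third, a moment-matching argument removes the real orders below $3/2$.

Section 2 gives the definitions and the classification. Section 3 applies it to confidence intervals, and Section 4 discusses its scope. Section 5 contains the proofs.

\section{Main Results}

Number the letters of a countably infinite alphabet $1,2,\dots$, and let $\sP$ be the set of all distributions $\bp=\{p_k\}$ on it, with the $\ell^1$ distance. A distribution is called finite if its support is finite. We write $(w_1:w_2:\cdots)$ for the distribution proportional to the weights $w_k$, and $\bp\otimes\bq=\{p_jq_k\}$. The vector of sample proportions in an iid sample of size $n$ is $\hp$. The results use three definitions.

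\begin{Definition}[Additive entropy]
An additive entropy is a function $F:\sP\to\mathbb{R}$ that depends only on the unordered list of positive probabilities and satisfies $F(\bp\otimes\bq)=F(\bp)+F(\bq)$. Its plug-in estimator is $F(\hp)$.
\end{Definition}

\begin{Definition}[Universal asymptotic normality (UAN)]\label{def-uan}
An estimator $T_n$ of $F$ is UAN if there is a function $\sigma:\sP\to[0,\infty)$ such that, whenever $\bp^{(n)}\to\bp$ in $\sP$ and the sample of size $n$ is drawn from $\bp^{(n)}$,
\[
\sqrt n\,\bigl(T_n-F(\bp^{(n)})\bigr)\xrightarrow{d}N\bigl(0,\sigma^2(\bp)\bigr).
\]
It is jointly UAN if, in addition, for each $k$ this variable and $\sqrt n(\hat p_k-p_k^{(n)})$ have a joint limit law that depends only on $\bp$ and $k$.
\end{Definition}

Allowing the distribution to move with $n$ expresses that the normal approximation is locally uniform. Zero variance is allowed.

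The third definition uses R\'enyi entropies of complex order. Let $p_*=\max_kp_k$ and, on the support of $\bp$, let $x_k=\ln(p_*/p_k)$. Put
\[
\zeta_{\bp}(z)=\sum_k e^{-zx_k},\qquad S_{\bp}(z)=\sum_kp_k^z=p_*^z\zeta_{\bp}(z),\qquad p_{z,k}=\frac{p_k^z}{S_{\bp}(z)} .
\]
Let $\Omega(b,\theta)$ be the sector $\{z:|\Im z|\le\theta(\Re z-b)\}$, and let $\Gamma(b,\theta)$ be its boundary, traversed with the sector on the left. By Lemma \ref{lem-basic}, $\Re\zeta_{\bp}\ge1/2$ on $\Omega(1,\theta)$ for small $\theta>0$. There we take the principal logarithm of $\zeta_{\bp}$ and define
\[
\ln S_{\bp}(z)=z\ln p_*+\ln\zeta_{\bp}(z),\qquad R_z(\bp)=\frac{\ln S_{\bp}(z)}{1-z},\qquad R_\infty(\bp)=-\ln p_* .
\]
A limit as $z\to\infty$ is called sectorial if it is uniform in $\varepsilon\le|\arg z|\le\pi$ for each $\varepsilon>0$.

\begin{Definition}[Spectral entropy]
A spectral function is a holomorphic function $W$ on $\CC\setminus[3/2,\infty)$ such that $W(\bar z)=\overline{W(z)}$ and $zW(z)$ has a finite sectorial limit $\kappa$. Its spectral entropy is
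\begin{equation}\label{eq-FW}
F_W(\bp)=\kappa R_\infty(\bp)+\cint{\Gamma(4/3,\theta)}\bigl(R_z(\bp)-R_\infty(\bp)\bigr)W(z)\,dz ,
\end{equation}
for any sufficiently small $\theta>0$. We also write
\begin{equation}\label{eq-V}
c=\kappa-W(1),\qquad V(z)=\frac{\kappa-zW(z)}{z-1},\qquad G(t)=\cint{\Gamma(4/3,1)}t^zV(z)\frac{dz}z\quad(0<t\le1).
\end{equation}
\end{Definition}

No condition is placed on the growth of $W$ near the half-line. In the language of \cite{komatsu1987}, $F_W$ is a mixture of R\'enyi entropies whose mixing weight is a hyperfunction. Lemma \ref{lem-basic} shows that $F_W(1-t,t)=ct+G(t)+O(t^2)$. The following examples are residue calculations.

\begin{Example}[R\'enyi mixtures]\label{ex-renyi}
For a finite signed measure $\mu$ on $[3/2,\infty)$, let $W(z)=\int(z-\alpha)^{-1}d\mu(\alpha)$. Then $F_W=\int R_\alpha\,d\mu(\alpha)$ and $G(t)=\int t^\alpha(1-\alpha)^{-1}d\mu(\alpha)$.
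\end{Example}

\begin{Example}[GSE]\label{ex-gse}
The GSE of real order $m\ge3/2$ is $H_m(\bp)=-\sum_kp_{m,k}\ln p_{m,k}$. It equals $R_m+m(m-1)\,\partial R_m/\partial m$, so it is the spectral entropy with
\[
W(z)=\frac1{z-m}+\frac{m(m-1)}{(z-m)^2},\quad c=0,\quad V(z)=-\frac{m^2}{(z-m)^2},\quad G(t)=t^m(1-m\ln t).
\]
\end{Example}

\begin{Example}[An essential singularity]\label{ex-ess}
For $W(z)=e^{1/(z-2)}-1$,
\[
F_W=\sum_{j\ge0}\frac{1}{j!\,(j+1)!}\,\frac{\partial^jR_z}{\partial z^j}\Big|_{z=2},
\]
and $G(t)=O(t^\beta)$ for all $\beta<2$. Since $F_W$ determines $W$, this entropy is neither a mixture as in Example \ref{ex-renyi} nor a finite combination of derivatives of $R_z$ at orders in $[3/2,\infty)$.
\end{Example}

The classification is Theorem \ref{thm-main}. Theorem \ref{thm-any} extends the representation to other estimators.

\begin{Theorem}\label{thm-main}
Let $F$ be an additive entropy. Its plug-in estimator is UAN if and only if $F=F_W$ for a spectral function $W$ and
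\begin{equation}\label{eq-edge}
F(1-t,t)=ct+O(t^{3/2})\qquad\text{as }t\downarrow0 .
\end{equation}
The function $W$ is unique, and $\sigma^2(\bp)=\sum_kp_k\psi_k(\bp)^2-\bigl(\sum_kp_k\psi_k(\bp)\bigr)^2$, where
\begin{equation}\label{eq-psi}
\psi_k(\bp)=\lim_{L\to\infty}\cint{\Gamma_L}\frac{p_k^{z-1}}{S_{\bp}(z)}V(z)\,dz,\qquad \Gamma_L=\Gamma(4/3,\theta)\cap\{\Re z\le L\}.
\end{equation}
\end{Theorem}

\begin{Theorem}\label{thm-any}
If an additive entropy $F$ has any jointly UAN estimator, then $F=F_W$ for a unique spectral function $W$. In particular, $F(1-t,t)=ct+O(t^\beta)$ for every $\beta<3/2$.
\end{Theorem}

\begin{Corollary}\label{cor-ci}
Let $F$ be a spectral entropy satisfying \eqref{eq-edge}. If $\bp^{(n)}\to\bp$ and $\sigma(\bp)>0$, then under $\bp^{(n)}$,
\[
\sqrt n\,\frac{F(\hp)-F(\bp^{(n)})}{\sigma(\hp)}\xrightarrow{d}N(0,1).
\]
\end{Corollary}

\begin{Corollary}\label{cor-coin}
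If two additive entropies have UAN plug-in estimators and agree at $(1-t,t)$ for all small $t>0$, then they agree on all of $\sP$.
\end{Corollary}

\begin{Corollary}\label{cor-concave}
An additive entropy that has a UAN plug-in estimator and is concave on every finite simplex is identically zero.
\end{Corollary}

\section{Confidence Intervals}

Let $F$ be as in Corollary \ref{cor-ci}, and let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of $N(0,1)$. The coverage of the interval
\[
F(\hp)\pm z_{\alpha/2}\,\frac{\sigma(\hp)}{\sqrt n}
\]
tends to $1-\alpha$, uniformly on every compact subset of $\sP$ on which $\sigma$ is positive. This applies to Examples \ref{ex-renyi} and \ref{ex-ess}, with no moment condition on $\mu$.

By Example \ref{ex-gse}, it also applies to GSE of every order $m>3/2$, while \eqref{eq-edge} fails by a logarithmic factor at $m=3/2$. Evaluating \eqref{eq-psi} at the double pole gives
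\[
\psi_k=-\frac{m\,p_{m,k}}{p_k}\bigl(\ln p_{m,k}+H_m\bigr),\qquad
\sigma^2=\sum_k\frac{m^2}{p_k}\bigl(p_{m,k}\ln p_{m,k}+p_{m,k}H_m\bigr)^2 .
\]
In the arXiv version of \cite{zhangshi2022} the factor $m^2/p_k$ is printed inside the square; it belongs outside.

\section{Discussion}

Theorem \ref{thm-main} lists every additive replacement for Shannon's entropy whose plug-in estimator is UAN. The hypothesis concerns only first-order fluctuations, and yet the conclusion is an analytic representation. In particular, nothing can be adjusted once the two-letter values are fixed. For example, $H_2$ is the only member of the class that agrees with $H_2$ on heavily biased coins.

Corollary \ref{cor-concave} shows the price of such a replacement. Concavity is the property that makes the information gain of every split in a decision tree nonnegative. Every nonzero member of the class therefore assigns a negative gain to some split. This consequence can also be approached through the monotone classification cited in Section 1.

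Two limits of the results should be noted. The necessity proofs use the local uniformity in Definition \ref{def-uan}, and we do not classify the entropies whose normal law holds only at each fixed distribution. Also, Theorem \ref{thm-any} is not an equivalence. It shows that a better estimator can at most relax \eqref{eq-edge} by a factor $t^{-o(1)}$, and it leaves the exact factor open.

\section{Proofs}

We state nine lemmas and then prove them. Lemmas \ref{lem-lip} to \ref{lem-support} give necessity, and Lemmas \ref{lem-mult} and \ref{lem-lin} give sufficiency. The constant $C$ may change from line to line.

For $1/2\le b\le3/2$, let $\sV_b$ be the class of functions $V$ such that $(z-1)V(z)$ is holomorphic on $\CC\setminus[b,\infty)$, $V(\bar z)=\overline{V(z)}$, and $zV(z)\to0$ sectorially. For $V\in\sV_b$, finite $\bp$, small $\theta$, and $\beta\in[1/4,b)\setminus\{1\}$, put
\[
\Phi_V(\bp)=\cint{\Gamma(1/4,\theta)}\ln\zeta_{\bp}(z)\,V(z)\frac{dz}z,\qquad
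G_\beta(t)=\cint{\Gamma(\beta,1)}t^zV(z)\frac{dz}z .
\]
Let $c_\beta$ be the residue of $V$ at $1$ if $\beta>1$, and let $c_\beta=0$ if $\beta<1$.

\begin{Lemma}[Contour identities]\label{lem-basic}
\begin{enumerate}
\item[(a)] If $b\ge0$, $\zeta_{\bp}(b)\le A$ and $\theta\le\pi/(2\ln 2A)$, then $\Re\zeta_{\bp}\ge1/2$ and $|\zeta_{\bp}|\le A$ on $\Omega(b,\theta)$.
\item[(b)] The map $W\mapsto V$ in \eqref{eq-V} is a linear bijection from the spectral functions onto $\sV_{3/2}$. The function $F_W$ is a continuous additive entropy, it equals $\Phi_V$ on finite distributions, and
\begin{equation}\label{eq-FV}
F_W(\bp)=-c\ln p_*+\cint{\Gamma(4/3,\theta)}\ln\zeta_{\bp}(z)\,V(z)\frac{dz}z .
\end{equation}
\item[(c)] For $V$ and $\beta$ as above, $G_{1/4}(t)=c_\beta t+G_\beta(t)$, and $|G_\beta(t)|+t|G_\beta'(t)|\le Ct^\beta$ for $t\le1/2$. If $\omega=\sum_{k\le N}t_k^\beta\le1/2$, then, uniformly in $N$,
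\begin{equation}\label{eq-dust}
\Phi_V(1:t_1:\cdots:t_N)=c_\beta\ln\Bigl(1+\sum_kt_k\Bigr)+\sum_kG_\beta(t_k)+O(\omega^2).
\end{equation}
For $\Re w<0$,
\begin{equation}\label{eq-mellin}
\int_0^1G_{1/4}(t)\,t^{-w-1}dt=\frac{V(0)-V(w)}{w}.
\end{equation}
\item[(d)] $F_W(1-t,t)=ct+G(t)+O(t^2)$, and $G(t)=O(t^\beta)$ for all $\beta<3/2$. If $F_W(1-t,t)=0$ for all small $t$, then $W=0$.
\end{enumerate}
\end{Lemma}

In Lemmas \ref{lem-lip} to \ref{lem-support}, $F$ is an additive entropy, and $T_n$ is a UAN estimator of $F$ that is either the plug-in estimator or jointly UAN. For finite $\bp$, let $\bp[a]$ be the distribution proportional to $\{p_ke^{a_k}\}$, and let $e_k$ be the $k$-th unit vector.

\begin{Lemma}[Local bounds]\label{lem-lip}
Every $\bp\in\sP$ has a neighborhood $\mathscr U$ and constants $M,n_0$ such that, for $\bq,\bq'\in\mathscr U$ and $n\ge n_0$,
\[
P_{\bq}\bigl(\sqrt n\,|T_n-F(\bq)|>M\bigr)\le0.1,\qquad |F(\bq)-F(\bq')|\le8M\bigl\|\sqrt{\bq}-\sqrt{\bq'}\bigr\|_2 .
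\]
\end{Lemma}

\begin{Lemma}[Smoothness]\label{lem-smooth}
$F$ is continuously differentiable in the interior of every finite simplex. The derivatives $g_k(\bp)=\frac{d}{du}F(\bp[ue_k])|_{u=0}$ satisfy
\begin{equation}\label{eq-g}
g_j(\bp)=g_k(\bp)\ \text{ if }p_j=p_k,\qquad \sum_jg_{(j,k)}(\bq\otimes\bp)=g_k(\bp).
\end{equation}
For each compact subset of $\sP$ there is a constant $B$ such that its finite members satisfy, for all $a$,
\begin{equation}\label{eq-gbound}
\Bigl|\sum_ka_kg_k(\bp)\Bigr|\le B\Bigl(\sum_kp_ka_k^2\Bigr)^{1/2}.
\end{equation}
\end{Lemma}

\begin{Lemma}[Extension of the derivative]\label{lem-h}
There are real numbers $h(\bp,k;x)$, defined for finite $\bp$, $k$ in its support and $x\ge0$, with the following properties. They are continuous in $x$, $h(\bp,k;0)=g_k(\bp)$, and $|h(\bp,k;x)|\le B_Ke^{-x/2}$ when $\bp$ has at most $K$ letters. Every finite linear relation among the functions $s\mapsto e^{-sx}p_{s,k}$, $s>1$, also holds among the corresponding numbers $h(\bp,k;x)$.
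\end{Lemma}

For a finite complex measure $\nu$ on $[0,\infty)$, write $\hat\nu(s)=\int e^{-sx}d\nu(x)$, and let $\|\nu\|$ be its total variation.

\begin{Lemma}[Zeros of power sums]\label{lem-zero}
For each $\varepsilon>0$ there are $K$ and $C$ with the following property. If $z\ne0$ and $\varepsilon\le|\arg z|\le\pi$, then there are a distribution $\bq$ with at most $K$ letters and a measure $\nu$ with $\|\nu\|\le C/|z|$ such that $1/(z-s)=\hat\nu(s)/\zeta_{\bq}(s)$ for all $s>1$.
\end{Lemma}

\begin{Lemma}[Representation]\label{lem-rep}
There is $V\in\sV_{1/2}$ such that $F=\Phi_V$ on finite distributions.
\end{Lemma}

\begin{Lemma}[Orders below $3/2$]\label{lem-support}
The function $V$ of Lemma \ref{lem-rep} belongs to $\sV_{3/2}$.
\end{Lemma}

In the last two lemmas, $W$ is a spectral function with $G(t)=O(t^{3/2})$.

\begin{Lemma}[Holomorphic multipliers]\label{lem-mult}
Fix $\theta>0$ and $L\ge2$, and let $\mathscr T=\Omega(4/3,\theta)\cap\{\Re z\le L\}$. There is $C$ such that every $A$ holomorphic near $\mathscr T$ satisfies
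\[
\Bigl|\int_{\Gamma_L}t^zA(z)V(z)\frac{dz}z\Bigr|\le C\,t^{3/2}\max_{\mathscr T}|A|,\qquad0<t\le1 .
\]
\end{Lemma}

\begin{Lemma}[Linearization]\label{lem-lin}
The limit \eqref{eq-psi} exists and defines a continuous map $\psi:\sP\to\ell^\infty$. If $\bp^{(n)}\to\bp$, then under $\bp^{(n)}$,
\[
F_W(\hp)-F_W(\bp^{(n)})=\sum_k\psi_k(\bp)\bigl(\hat p_k-p_k^{(n)}\bigr)+o_P(n^{-1/2}).
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem-basic}]
(a) One term of $\zeta_{\bp}(z)$ equals $1$, and the terms with $x_k|\Im z|\le\pi/2$ have nonnegative real part. The remaining terms have $(\Re z-b)x_k\ge\ln2A$, so their moduli sum to at most $1/2$. The upper bound is clear. We use (a) with $(b,A)=(1,1/p_*)$ in general, and with $(b,A)=(0,K)$ when $\bp$ has $K$ letters.

(b) The inverse map is $\kappa=-V(0)$, $W(z)=(\kappa-(z-1)V(z))/z$, and $V$ has residue $c$ at $1$. Let $\ell=\ln\zeta_{\bp}$, which is bounded on the sector. Then $R_\infty=\ell(1)$ and $R_z-R_\infty=(\ell(z)-\ell(1))/(1-z)$. The integrands are thus $O(|z|^{-2})$, and by Cauchy's theorem the integrals do not depend on $\theta$. Closing $\Gamma=\Gamma(4/3,\theta)$ outside the sector gives $\cint{\Gamma}W(z)(1-z)^{-1}dz=W(1)$. Moreover,
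\[
\frac{V(z)}z=\frac{W(z)}{1-z}+\frac{\kappa}{z(z-1)},
\]
and the last term integrates to zero against $\ell$, as is seen by closing $\Gamma$ inside the sector. This proves \eqref{eq-FV}. For finite $\bp$, moving the vertex to $1/4$ absorbs the residue $c\,\ell(1)$ and gives $\Phi_V$. The value is real by symmetry. Additivity follows from $\zeta_{\bp\otimes\bq}=\zeta_{\bp}\zeta_{\bq}$, and continuity from (a) and dominated convergence.

(c) The first identity is the residue theorem, and the bounds follow by estimating the integrals on $\Gamma(\beta,1)$. For \eqref{eq-dust}, move the contour in $\Phi_V$ to $\Gamma(\beta,\theta)$ and then to $\Gamma(\beta,1)$. On $\Re z\ge\beta$ we have $|\sum t_k^z|\le\omega$, so $\ln(1+\sum t_k^z)=\sum t_k^z+O(\omega^2)$. By Fubini's theorem, the left side of \eqref{eq-mellin} is $\cint{\Gamma(1/4,1)}V(z)\,dz/(z(z-w))$. Closing the contour outside the sector gives the right side.

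(d) We have $G=G_\beta$ for $1<\beta<3/2$, so the first two claims follow from (c). For the last, note that
\[
\Phi_V(1:t)=\sum_{j\ge1}\frac{(-1)^{j-1}}jG_{1/4}(t^j),\qquad G_{1/4}(t)=O(t).
\]
Suppose that the sum vanishes for $t\le t_0\le1/3$, and let $M=\sup_{t\le t_0}|G_{1/4}(t)|/t$. Then $|G_{1/4}(t)|\le M\sum_{j\ge2}t^j\le Mt/2$ for $t\le t_0$, so $M=0$. As $G_{1/4}$ is real analytic on $(0,1)$, it vanishes there. By \eqref{eq-mellin}, $V$ is constant. Hence $V=0$ and $W=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-lip}]
Definition \ref{def-uan} also applies along subsequences, since missing terms can be filled in with $\bp$. Choose $M>0$ with $P(|N(0,\sigma^2(\bp))|\ge M)<0.1$. If the first bound failed for every $\mathscr U$ and $n_0$, it would fail along some $n_j\uparrow\infty$ and $\bq_j\to\bp$, contradicting UAN.

Let $\delta=\|\sqrt{\bq}-\sqrt{\bq'}\|_2>0$ and $n=\lfloor1/(4\delta^2)\rfloor$. After shrinking $\mathscr U$ we have $n\ge n_0$. The two laws of the sample are within $\sqrt n\,\delta\le1/2$ in total variation. Hence the events $|T_n-F(\bq)|\le M/\sqrt n$ and $|T_n-F(\bq')|\le M/\sqrt n$ intersect, and $|F(\bq)-F(\bq')|\le2M/\sqrt n\le8M\delta$.
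\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-smooth}]
In this proof, the terms of a convergent sequence of distributions have the same finite support as its limit. Step 1 is a version of the principle that regular estimation implies differentiability \citep{vaart1991}.

\emph{Step 1: local limits are linear.} Let $\bq_n\to\bq$, and put
\[
d_n(a)=\sqrt n\bigl(F(\bq_n[a/\sqrt n])-F(\bq_n)\bigr),\quad X_n=\sqrt n\bigl(T_n-F(\bq_n)\bigr),\quad Y_n=\sqrt n(\hp-\bq_n).
\]
By Lemma \ref{lem-lip}, every subsequence has a further one along which $d_n\to d$ locally uniformly and $(X_n,Y_n)\xrightarrow{d}(X,Y)$ under $\bq_n$. Here $Y\sim N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\bq)-\bq\bq^{\top}$. The log likelihood ratio of the sample under $\bq_n[a/\sqrt n]$ against $\bq_n$ is $a^\top Y_n-a^\top\Sigma a/2+o(1)$. By UAN, the limit law of $X_n$ under $\bq_n[a/\sqrt n]$ is $N(d(a),\sigma^2(\bq))$. By Le Cam's third lemma \citep[Theorem 6.6]{vaart1998}, this is the law of $X$ weighted by $\exp(a^\top Y-a^\top\Sigma a/2)$. Thus, for all real $\lambda$,
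\[
\ln Ee^{\lambda X+a^\top Y}=\lambda d(a)+\tfrac12\lambda^2\sigma^2(\bq)+\tfrac12a^\top\Sigma a .
\]
The left side is convex in $a$. Dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$ shows that $d$ and $-d$ are convex. Hence $d(a)=\sum_kd(e_k)a_k$. Also $\sum_kd(e_k)=0$, because a constant $a$ does not change the distribution.

Write $\delta_{n,k}(\bq)=\sqrt n(F(\bq[e_k/\sqrt n])-F(\bq))$. Since every subsequential limit is linear, $d_n(a)=\sum_ka_k\delta_{n,k}(\bq_n)+o(1)$. Apply this to a product of convergent sequences, with $a$ depending on one coordinate only. Additivity gives
\begin{equation}\label{eq-marg}
\sum_j\delta_{n,(j,k)}(\br_n\otimes\bq_n)=\delta_{n,k}(\bq_n)+o(1),
\end{equation}
and likewise for the other coordinate.

\emph{Step 2: the slope does not depend on the approach.} We claim that
\begin{equation}\label{eq-equi}
\delta_{n,k}(\bp_n)-\delta_{n,k}(\bp)\to0\qquad\text{whenever }\bp_n\to\bp .
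\end{equation}
For a jointly UAN estimator, $d(e_k)=E[Xe^{Y_k-\Sigma_{kk}/2}]$ depends only on the limiting distribution, and the claim follows.

For the plug-in estimator, with probability tending to one, $\hp=\bq_n[A_n/\sqrt n]$ where $A_{n,k}=\sqrt n\ln(\hat p_k/q_{n,k})=Y_{n,k}/q_k+o_P(1)$. So $X=\sum_kd(e_k)Y_k/q_k$. Computing its variance along every subsequence gives
\begin{equation}\label{eq-norm}
\sum_k\delta_{n,k}(\bq_n)^2/q_k\to\sigma^2(\bq).
\end{equation}
Let $\br_n\to\br=(1/2,1/2)$, and put $u_{n,k}=\delta_{n,(1,k)}(\br_n\otimes\bq_n)$ and $v_{n,k}=\delta_{n,(2,k)}(\br_n\otimes\bq_n)$. By \eqref{eq-marg}, \eqref{eq-norm} and the identity $2u^2+2v^2=(u+v)^2+(u-v)^2$,
\[
\sum_k(u_{n,k}-v_{n,k})^2/q_k\to\sigma^2(\br\otimes\bq)-\sigma^2(\bq).
\]
The limit does not depend on the sequence $\br_n$. For $\br_n=\br$ the left side is zero by symmetry. So for every $\br_n\to\br$, both $u_{n,k}$ and $v_{n,k}$ equal $\delta_{n,k}(\bq_n)/2+o(1)$.

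Now suppose $q_j=q_k$, and choose $\br_n=(q_{n,j}:q_{n,k})$. The letters $(1,k)$ and $(2,j)$ have exactly the same probability under $\br_n\otimes\bq_n$. Thus $u_{n,k}=v_{n,j}$, and $\delta_{n,k}(\bq_n)-\delta_{n,j}(\bq_n)\to0$. Apply this conclusion to $\bq_n=\bp_n\otimes\bp$ and its letters $(k,j)$ and $(j,k)$. Summing over $j$ and using \eqref{eq-marg} gives \eqref{eq-equi}.

\emph{Step 3.} The function $a\mapsto F(\bp[a])$ is locally Lipschitz. By Rademacher's theorem, its difference quotients $\delta_{n,k}$ converge almost everywhere to its partial derivatives. By \eqref{eq-equi}, for each $\varepsilon>0$ each point has a neighborhood on which $\delta_{n,k}$ oscillates by at most $\varepsilon$ for all large $n$. So $\delta_{n,k}$ converges everywhere to a continuous function. A locally Lipschitz function whose weak partial derivatives are continuous is $C^1$. Finally, \eqref{eq-g} follows from symmetry and additivity. The bound \eqref{eq-gbound} follows by differentiating the Lipschitz bound of Lemma \ref{lem-lip} along $\bp[ua]$ and taking a finite cover.
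\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-h}]
Let $P$ be a product of finitely many finite or geometric distributions. Let $P^{[L]}$ be obtained by conditioning each geometric factor on its first $L$ letters. For bounded $a$, put
\[
\langle P,a\rangle(s)=\sum_ka_kP_{s,k},\qquad D_L(P,a)=\sum_ka_kg_k(P^{[L]}).
\]
Since $P^{[L]}\to P$, the bound \eqref{eq-gbound} holds for all $P^{[L]}$ with one constant $B$. We claim that, for finite sums,
\begin{equation}\label{eq-transfer}
\sum_j\langle P^j,a^j\rangle\equiv0\quad\Longrightarrow\quad\lim_{L\to\infty}\sum_jD_L(P^j,a^j)=0 .
\end{equation}
Regard each $a^j$ as a function on the product of all the $P^j$. By \eqref{eq-g}, this changes neither $\langle P^j,a^j\rangle$ nor $D_L(P^j,a^j)$. So it suffices to treat one pair $(P,a)$ with $\sum_ka_kP_k^s\equiv0$. Letting $s\to\infty$ shows, successively for decreasing $v>0$, that $a$ sums to zero on each finite set $\{k:P_k=v\}$. Given $\varepsilon>0$, the sets with $v\ge\varepsilon$ lie in the support of $P^{[L]}$ for large $L$, and by \eqref{eq-g} they contribute nothing to $D_L(P,a)$. Hence
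\[
\limsup_L|D_L(P,a)|\le B\|a\|_\infty\Bigl(\sum_{P_k<\varepsilon}P_k\Bigr)^{1/2}.
\]
Letting $\varepsilon\to0$ proves \eqref{eq-transfer}.

Next write $t/(3+t)=\sum_{l\ge1}\alpha_lt^l$. Here $\alpha_1=1/3$ and $\sum_{l\ge2}|\alpha_l|=1/6$. By a Neumann series, $(\alpha_l)$ has an absolutely summable inverse $(b_j)$ for Dirichlet convolution; that is, $\sum_{jl=m}b_j\alpha_l=1[m=1]$. In particular $\sum_jb_j=4$. Let $\br^x=(e^{-x}:1:1:1)$ and define
\[
h(\bp,k;x)=\sum_{j\ge1}b_j\,g_{(1,k)}(\br^{jx}\otimes\bp).
\]
The distributions in this sum lie in the compact simplex on $4K$ letters. So \eqref{eq-gbound} gives the stated bound, and the series converges uniformly and is continuous in $x$. By \eqref{eq-g}, $h(\bp,k;0)=\sum_jb_jg_k(\bp)/4=g_k(\bp)$.

For $x>0$, let $P=(1:e^{-x}:e^{-2x}:\cdots)\otimes\bp$, with the first coordinate indexed from $0$. Let $a^l$ be the indicator that the first coordinate is at least $l$ and the second is $k$. Then $\langle P,a^l\rangle=e^{-lsx}p_{s,k}$, and so
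\[
\Bigl\langle P,\sum_l\alpha_la^{jl}\Bigr\rangle=\frac{e^{-jsx}}{3+e^{-jsx}}\,p_{s,k}=(\br^{jx}\otimes\bp)_{s,(1,k)} .
\]
By \eqref{eq-transfer}, $g_{(1,k)}(\br^{jx}\otimes\bp)=\lim_L\sum_l\alpha_lD_L(P,a^{jl})$. The numbers $D_L(P,a^l)$ are bounded uniformly in $L$ and $l$. Dominated convergence therefore gives
\[
h(\bp,k;x)=\lim_L\sum_{j,l}b_j\alpha_lD_L(P,a^{jl})=\lim_LD_L(P,a^1),\qquad\text{where }\langle P,a^1\rangle=e^{-sx}p_{s,k}.
\]
For $x=0$ the same conclusion holds with $P=\bp$ and $a^1=e_k$. The assertion about linear relations now follows from \eqref{eq-transfer}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-zero}]
If $|\arg z|\ge3\pi/4$, take for $\bq$ a point mass and $d\nu=-e^{zx}dx$.

Let $z_0=e^{i\phi}$ with $0<\phi<\pi$. The equation
\[
1+\lambda_1e^{-zy_1}+\lambda_2e^{-zy_2}=0
\]
holds at $z=z_0$, $y_l=2\pi l/(3\sin\phi)$, $\lambda_l=e^{y_l\cos\phi}$. Its derivatives there in $y_1$ and $y_2$ are $-z_0e^{-2\pi i/3}$ and $-z_0e^{-4\pi i/3}$, which are linearly independent over $\mathbb R$. By the implicit function theorem, it has bounded positive solutions $y_1,y_2$ for all $(z,\lambda_1,\lambda_2)$ in a product neighborhood. Fix positive rational $\lambda_1,\lambda_2$ in that neighborhood and clear denominators. We obtain, for all $z$ near $z_0$, a distribution $\bq$ with a fixed number of letters and $\zeta_{\bq}(z)=0$.

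Cover the arc $\varepsilon\le\phi\le3\pi/4$ by finitely many such neighborhoods, conjugate, and rescale the $y_l$ by $1/|z|$. Every $z$ with $\varepsilon\le|\arg z|\le3\pi/4$ is then a zero of some $\zeta(s)=\sum_ke^{-sx_k}$ with at most $K$ terms, $\min_kx_k=0$, and $x_k\le C/|z|$. The lemma follows from the identity
\begin{equation}\label{eq-divide}
\frac{\zeta(s)-\zeta(z)}{z-s}=\sum_k\int_0^{x_k}e^{-z(x_k-u)}e^{-su}\,du ,
\end{equation}
whose right side is the transform of a measure of total variation at most $\sum_kx_ke^{|z|x_k}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-rep}]
Below, $\zeta$ and $\xi$ denote functions $\zeta_{\bp}$ with $\bp$ finite. The number of letters is $\zeta(0)$. Put $h_\zeta(x)=h(\bp,k;x)$, where $k$ is a most probable letter, so that $p_{s,k}=1/\zeta(s)$. The functions $\hat\nu/\zeta$ on $(1,\infty)$ form an algebra. On it we define
\[
\Lambda(\hat\nu/\zeta)=\int h_\zeta\,d\nu .
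\]
If $\xi(s)=\sum_le^{-sy_l}$, then Lemma \ref{lem-h} gives $h_\zeta(x)=\sum_lh_{\zeta\xi}(x+y_l)$. So the integral is unchanged when the numerator and the denominator are multiplied by $\xi$. Passing to common denominators and using uniqueness of Laplace transforms, we see that $\Lambda$ is well defined and linear. Moreover,
\begin{equation}\label{eq-Lbound}
|\Lambda(\hat\nu/\zeta)|\le B_K\|\nu\|\qquad\text{if }\zeta(0)\le K .
\end{equation}

\emph{Holomorphy.} Let $\rho_z(s)=1/(z-s)$. By Lemma \ref{lem-zero} we may define $V_\zeta(z)=\Lambda(\rho_z/\zeta)$ for $z\notin[0,\infty)$. By \eqref{eq-Lbound}, $|V_\zeta(z)|\le C/|z|$ for $|\arg z|\ge\varepsilon$, where $C$ depends on $\zeta$ and $\varepsilon$. We have
\[
\rho_z-\rho_w+(z-w)\rho_w^2=(z-w)^2\rho_z\rho_w^2 .
\]
By Lemma \ref{lem-zero} and \eqref{eq-Lbound}, $\Lambda(\rho_z\rho_w^2/\zeta)$ stays bounded as $z\to w$. Hence $V_\zeta$ is complex differentiable at every $w\notin[0,\infty)$. For $\Re z<0$,
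\begin{equation}\label{eq-laplace}
V_\zeta(z)=-\int_0^\infty e^{zx}h_\zeta(x)\,dx .
\end{equation}
The integral is holomorphic for $\Re z<1/2$, so $V_\zeta$ extends to $\CC\setminus[1/2,\infty)$. It is real on the negative axis.

Let $V=V_1$, where $\zeta=1$ corresponds to a point mass. The functions $z\mapsto\lambda zV(\lambda z)$, $\lambda\ge1$, are locally uniformly bounded on $\CC\setminus[0,\infty)$. By \eqref{eq-laplace}, on the negative axis they tend to $h_1(0)=0$ as $\lambda\to\infty$. By Vitali's theorem $zV(z)\to0$ sectorially. Thus $V\in\sV_{1/2}$.

\emph{Recovering the derivative.} This step adapts the Carleman transform from the theory of mean periodic functions \citep{kahane1959}. Fix $K$, let $\zeta(0)=K$, and let $\Gamma=\Gamma(1/4,\theta)$ with $\theta=\pi/(2\ln2K)$. Then
\[
h_\zeta(x)=\cint{\Gamma}e^{-zx}V_\zeta(z)\,dz,\qquad x>0 .
\]
Indeed, both sides are continuous, and for $w<0$ the integral of the right side against $e^{wx}dx$ is $\cint{\Gamma}V_\zeta(z)(z-w)^{-1}dz=-V_\zeta(w)$, in agreement with \eqref{eq-laplace}.

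Dividing \eqref{eq-divide} by $\zeta(s)$ and applying $\Lambda$ gives
\[
V(z)-\zeta(z)V_\zeta(z)=E(z):=\sum_k\int_0^{x_k}e^{-z(x_k-u)}h_\zeta(u)\,du .
\]
The function $E$ is entire and bounded on $\Re z\ge0$. By Lemma \ref{lem-basic}(a), $E/\zeta$ is holomorphic and bounded on $\Omega(1/4,\theta)$, so $\int_\Gamma e^{-zx}E(z)\zeta(z)^{-1}dz=0$ for $x>0$. Since $p_{s,k}=e^{-sx_k}/\zeta(s)$, Lemma \ref{lem-h} now gives
\[
g_k(\bp)=h_\zeta(x_k)=\cint{\Gamma}p_{z,k}\,V(z)\,dz\qquad\text{if }x_k>0 .
\]
This says that $F$ and $\Phi_V$, evaluated at $(1:e^{-x_2}:\cdots:e^{-x_K})$, have the same partial derivatives on $(0,\infty)^{K-1}$. Both are continuous on $[0,\infty)^{K-1}$. Both tend to zero as all $x_k\to\infty$, since an additive entropy vanishes at a point mass. Hence they are equal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-support}]
We use two priors with matching moments, a method applied to entropy by \cite{jiao2015} and \cite{wuyang2016}. Let $b$ be the largest number in $[1/2,3/2]$ with $V\in\sV_b$, and suppose that $b<3/2$. For $\gamma$ slightly below $\min(b,1)$, the three numbers $\gamma+1/2$, $\min(b,1)+\gamma/2$ and $2b-\gamma$ exceed $b$. So we can choose $\beta\in(\gamma,b)\setminus\{1\}$ close to $b$, and a small $\eta>0$, such that
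\[
b':=\min\Bigl\{\gamma+\frac{1-\eta}2,\ \min(\beta,1)+\frac\gamma2,\ 2\beta-\gamma\Bigr\}\in(b,3/2).
\]
Fix an integer $D\ge1/\eta$, and let $Q(y)=\prod_{l=0}^D(y-2^l)=\sum_jQ_jy^j$. Then $\sum_jQ_j2^{jl}=0$ for $0\le l\le D$. Hence the positive and negative parts of the signed measure with mass $Q_j$ at $2^j$, after a common normalization, are probability laws $\pi_+$ and $\pi_-$ with the same first $D$ moments.

Let $t\downarrow0$, $N=\lfloor t^{-\gamma}\rfloor$ and $n=\lfloor t^{\eta-1}\rfloor$. Draw $U_1,\dots,U_N$ independently from $\pi_\pm$, and let $\bp=(1:tU_1:\cdots:tU_N)$. This distribution tends to a point mass, uniformly in the $U_k$. By \eqref{eq-dust} and Chebyshev's inequality, with probability at least $0.9$ the value $F(\bp)$ is within $C(\sqrt N\,t^{\min(\beta,1)}+N^2t^{2\beta})$ of
\[
m_\pm=c_\beta\ln(1+Nt\,E_\pm U_1)+N\,E_\pm G_\beta(tU_1).
\]

Given the $U_k$, observe independent Poisson counts with means $2n,2ntU_1,\dots,2ntU_N$. Expand the Poisson probabilities in powers of the mean. The terms of degree at most $D$ have the same expectation under both priors. So, for each $k$, the two laws of the count with mean $2ntU_k$ differ in $\ell^1$ by at most $\sum_{l>D}(2^{D+3}nt)^l/l!$. The two laws of all the counts therefore differ by $O(N(nt)^{D+1})=O(t^{1-\gamma})$, which tends to zero.

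With probability tending to one the counts total at least $n$. In that case, list the observations in random order and keep the first $n$. This is an iid sample from $\bp$, and we compute $T_n$ from it. By Lemma \ref{lem-lip} at the point mass, $|T_n-F(\bp)|\le M/\sqrt n$ with probability at least $0.9-o(1)$ under each prior. Since the two laws of $T_n$ merge in total variation,
\[
|m_+-m_-|\le C\bigl(n^{-1/2}+\sqrt N\,t^{\min(\beta,1)}+N^2t^{2\beta}\bigr).
\]
The logarithmic terms in $m_\pm$ are equal. Dividing by $N$ and using $Q(2)=0$, we get
\[
J(t):=\sum_jQ_jG_{1/4}(2^jt)=\sum_jQ_jG_\beta(2^jt)=O(t^{b'}).
\]
So $\int_0^{2^{-D-1}}J(t)t^{-w-1}dt$ is holomorphic for $\Re w<b'$. By \eqref{eq-mellin}, it differs from $Q(2^w)(V(0)-V(w))/w$ by an entire function. The only zero of $Q(2^w)$ in $[1/2,3/2]$ is a simple zero at $1$. Hence $(w-1)V(w)$ extends holomorphically across $[1/2,b')$. Then $V\in\sV_{b'}$, contradicting the choice of $b$.
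\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-mult}]
Choose $r>0$ so that the disc $|z-3/2|\le3r$ lies in the interior of $\mathscr T$. Keeping its endpoints fixed, deform $\Gamma_L$ into two segments pointing toward $3/2$, joined by the arc $\mathscr C$ of the circle $|z-3/2|=r$ that passes through $3/2-r$. On the segments $\Re z\ge3/2$, so they contribute at most $Ct^{3/2}\max_{\mathscr T}|A|$. It remains to treat $\mathscr C$.

Let $f(x)=\int_{\mathscr C}e^{-(z-3/2)x}V(z)\,dz/z$. Apply the same deformation to $G$, written as an integral over $\Gamma(4/3,\theta)$. This gives $2\pi i\,G(t)=t^{3/2}f(\ln(1/t))+O(t^{3/2})$, so $f$ is bounded on $[0,\infty)$. Also $f$ is entire, with $|f(w)|\le Ce^{r|w|}$. The Phragm\'en--Lindel\"of principle, applied to $f(w)e^{\pm irw}$ in the first and fourth quadrants, gives $|f(w)|\le Ce^{r|\Im w|}$ for $\Re w\ge0$. Together the two bounds show that $|f(x+w)|\le Ce^{r|w|}$ for all $x\ge0$ and $w\in\CC$. Cauchy's estimate on $|w|=j/r$ yields $|f^{(j)}(x)|\le C(er)^j$.

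Write $A(z)=\sum_ja_j(z-3/2)^j$, where $|a_j|\le(3r)^{-j}\max_{\mathscr T}|A|$. The contribution of $\mathscr C$ is $t^{3/2}\sum_j(-1)^ja_jf^{(j)}(\ln(1/t))$. It satisfies the required bound because $e<3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-lin}]
Fix $\bp$ and a most probable letter $k_0$. We work in the convex neighborhood $\mathscr U=\{\bq:q_{k_0}>p_*/2\}$, on which Lemma \ref{lem-basic}(a) holds with one $\theta$. Define
\[
F^L(\bq)=\cint{\Gamma_L}\ln S_{\bq}(z)\,V(z)\frac{dz}z,\qquad
\psi_k^L(\bq)=\cint{\Gamma_L}\varphi_k(z)V(z)\,dz,\qquad \varphi_k(z)=\frac{q_k^{z-1}}{S_{\bq}(z)},
\]
with $\varphi_k=0$ if $q_k=0$. Let $I(L)=c+\cint{\Gamma_L}V(z)\,dz$. Closing $\Gamma_L$ by a large arc outside the sector shows that $I(L)\to0$. Hence $F^L\to F_W$ pointwise, by \eqref{eq-FV}. Along a segment in $\mathscr U$ with direction $\Delta$, the derivative of $F^L$ is $\sum_k\psi_k^L\Delta_k$.

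\emph{Step 1: large orders.} We have $\varphi_k(z)=e^{-(z-1)x_k}/(q_*\zeta_{\bq}(z))$ on the support of $\bq$. Put $m(s)=\sum_kx_ke^{-(s-1)x_k}$. For $z$ in the sector with $s=\Re z\ge2$, uniformly on $\mathscr U$,
\[
\sum_k|\varphi_k(z)|\le C,\qquad\sum_k|\varphi_k'(z)|\le Cm(s),\qquad\int_2^\infty m(s)\,ds\le\frac1{q_*}\le C .
\]
In particular $\sum_k|\varphi_k(z)-\varphi_k(s)|\le Cs\,m(s)$. For $L'>L\ge2$,
\[
\psi_k^{L'}-\psi_k^L=\cint{\Gamma_{L'}\setminus\Gamma_L}\bigl(\varphi_k(z)-\varphi_k(\Re z)\bigr)V(z)\,dz+\int_L^{L'}\varphi_k(s)\,dI(s).
\]
Estimate the first integral directly and integrate the second by parts. This gives
\[
\sum_k|\psi_k^{L'}-\psi_k^L|\le\varepsilon_L:=C\sup_{z\in\Gamma(4/3,\theta)\setminus\Gamma_L}|zV(z)|+C\sup_{s\ge L}|I(s)|,\qquad\varepsilon_L\to0 .
\]
So $\psi^L\to\psi$ uniformly on $\mathscr U$. The limit does not depend on $\theta$, because $\varphi_k$ is bounded and $zV(z)\to0$. Each $\psi^L$ is continuous from $\mathscr U$ to $\ell^\infty$, and hence so is $\psi$. Integrating along segments and letting $L'\to\infty$, we also get
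\begin{equation}\label{eq-far}
\bigl|(F_W-F^L)(\bq')-(F_W-F^L)(\bq)\bigr|\le\varepsilon_L\|\bq'-\bq\|_\infty,\qquad\bq,\bq'\in\mathscr U .
\end{equation}

\emph{Step 2: bounded orders.} Fix $L$, and write $\bq=\bp^{(n)}$ and $\Delta=\hp-\bq$. With probability tending to one, $\bq$ and $\hp$ lie in $\mathscr U$. We use moment bounds of the kind in \cite{grabchak2018}. From $E|\Delta_k|\le2q_k$, $E\Delta_k^2\le q_k/n$ and H\"older's inequality,
\begin{equation}\label{eq-mom}
E\bigl(q_k^{1/3}|\Delta_k|+|\Delta_k|^{4/3}\bigr)\le4q_kn^{-1/3},\qquad
\sqrt n\,E|\Delta_k|^{3/2}\le\min\bigl(2q_k,\,n^{-1/4}\bigr).
\end{equation}
By the first bound, $S_{\bq+u\Delta}(z)-S_{\bq}(z)=O_P(n^{-1/3})$, uniformly in $u\in[0,1]$ and $z\in\Gamma_L$. Since $|S_{\bq}|$ is bounded below on $\mathscr T$, we may expand the logarithm and obtain
\[
F^L(\hp)-F^L(\bq)=\sum_k\bigl(f_{\bq}(\hat p_k)-f_{\bq}(q_k)\bigr)+O_P(n^{-2/3}),\qquad
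f_{\bq}(t)=\cint{\Gamma_L}\frac{t^z\,V(z)}{S_{\bq}(z)}\frac{dz}z .
\]
Here $f_{\bq}'(q_k)=\psi_k^L(\bq)$. Lemma \ref{lem-mult} with $A(z)=z(z-1)/S_{\bq}(z)$ gives $|f_{\bq}''(t)|\le Ct^{-1/2}$, uniformly on $\mathscr U$. So $f_{\bq}'$ is H\"older continuous with exponent $1/2$, and the sum differs from $\sum_k\psi_k^L(\bq)\Delta_k$ by at most $C\sum_k|\Delta_k|^{3/2}$. This is $o_P(n^{-1/2})$ by the second bound in \eqref{eq-mom}, because $\bp^{(n)}\to\bp$ in $\ell^1$.

\emph{Step 3.} We have $nE\|\Delta\|_\infty^2\le1$, and $nE(\sum_ka_k\Delta_k)^2\le\|a\|_\infty^2$ for bounded $a$. By Step 2 and \eqref{eq-far},
\[
\sqrt n\,\Bigl|F_W(\hp)-F_W(\bq)-\sum_k\psi_k(\bp)\Delta_k\Bigr|
\]
is bounded by $o_P(1)$ plus a variable with $L^2$ norm at most $2\varepsilon_L+\|\psi(\bq)-\psi(\bp)\|_\infty$. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm-main} and \ref{thm-any}]
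Suppose that the plug-in estimator is UAN, or that some estimator is jointly UAN. By Lemmas \ref{lem-rep}, \ref{lem-support} and \ref{lem-basic}(b), $F=F_W$ on finite distributions for some spectral function $W$. These are dense in $\sP$, and both functions are continuous, so $F=F_W$. Lemma \ref{lem-basic}(d) gives uniqueness and completes the proof of Theorem \ref{thm-any}. It also shows that \eqref{eq-edge} is equivalent to $G(t)=O(t^{3/2})$.

If $G(t)=O(t^{3/2})$, then Lemma \ref{lem-lin} and the central limit theorem for bounded triangular arrays show that the plug-in estimator of $F_W$ is UAN, with the stated variance.

Conversely, suppose that $A_j=|G(t_j)|\,t_j^{-3/2}\to\infty$ for some $t_j\downarrow0$. Suppressing $j$, put
\[
\varepsilon=\max(A^{-1/2},t^{1/2}),\qquad n=\Bigl\lfloor\frac1{t(1-\varepsilon)}\Bigr\rfloor,\qquad N=n^6,
\]
and pass to a subsequence on which $n$ increases. Let $\bp^{(n)}=(1-\varepsilon,\varepsilon/N,\dots,\varepsilon/N)$, which tends to a point mass. By \eqref{eq-dust} with $\beta=4/3$,
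\[
F_W(\bp^{(n)})=-c\ln(1-\varepsilon)+O(n^{-2}).
\]
Let $Y\sim\mathrm{Bin}(n,\varepsilon)$ count the observations that differ from the first letter. With probability tending to one they are all distinct. Then, up to labels, $\hp=(1:\hat t:\cdots:\hat t)$ with $Y$ copies of $\hat t=1/(n-Y)=t+O_P(n^{-3/2})$. By Lemma \ref{lem-basic}(c),
\[
F_W(\hp)=-c\ln(1-Y/n)+Y\,G(t)+O_P(n^{-2/3}).
\]
Hence $\sqrt n(F_W(\hp)-F_W(\bp^{(n)}))=\sqrt n\,YG(t)+o_P(1)$. Since $n\varepsilon\to\infty$, we have $Y/(n\varepsilon)\to1$ in probability. Moreover, $n^{3/2}\varepsilon|G(t)|\sim\varepsilon A\ge A^{1/2}\to\infty$. So the plug-in estimator is not UAN.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor-ci}, \ref{cor-coin} and \ref{cor-concave}]
By Lemma \ref{lem-lin}, $\sigma$ is continuous on $\sP$. Also $E\|\hp-\bp^{(n)}\|_1\le\sum_k\min(2p_k^{(n)},n^{-1/2})\to0$. So $\sigma(\hp)\to\sigma(\bp)$ in probability, and Slutsky's theorem gives Corollary \ref{cor-ci}.

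Corollary \ref{cor-coin} follows by applying Lemma \ref{lem-basic}(d) to the difference of the two spectral functions.

For Corollary \ref{cor-concave}, write $F=F_W$. By \eqref{eq-dust}, the concave functions $\varepsilon\mapsto F(1-\varepsilon,\varepsilon/N,\dots,\varepsilon/N)$ converge on $[0,1/2]$ to $-c\ln(1-\varepsilon)$ as $N\to\infty$. The limit must be concave, so $c\le0$. The function $t\mapsto F(1-t,t)$ is concave, vanishes at $0$ and $1$, and has slope $c\le0$ at $0$. It is therefore zero, and Lemma \ref{lem-basic}(d) gives $W=0$.
\end{proof}

\end{document}
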